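\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathbf A}\newcommand{\Ah}{\widehat{\mathbf A}}
\newcommand{\B}{\mathbf B}\newcommand{\C}{\mathbf C}\newcommand{\D}{\mathbf D}
\newcommand{\E}{\mathbf E}\newcommand{\I}{\mathbf I}\newcommand{\J}{\mathbf J}
\newcommand{\K}{\mathbf K}\renewcommand{\P}{\mathbf P}\newcommand{\R}{\mathbf R}
\newcommand{\W}{\mathbf W}\newcommand{\X}{\mathbf X}\newcommand{\Y}{\mathbf Y}
\newcommand{\Wi}{{\mathbf W^{-1}}}\newcommand{\Ki}{{\mathbf K^{-1}}}
\newcommand{\bc}{\mathbf c}\newcommand{\bd}{\mathbf d}\newcommand{\be}{\mathbf e}
\newcommand{\f}{\mathbf f}\newcommand{\g}{\mathbf g}\newcommand{\br}{\mathbf r}
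\newcommand{\bs}{\mathbf s}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\w}{\mathbf w}\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}\newcommand{\T}{\mathcal T}\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}\newcommand{\lsim}{\lesssim}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}

\title{A multigrid preconditioner for Helmholtz problems:\\ The critical cycle index and linear cost on pollution-free meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several two-level preconditioners for the Helmholtz equation are known to converge independently of the wavenumber $k$, provided that a large indefinite coarse problem is solved exactly. We construct a geometric multigrid cycle that solves no coarse or local problem, and analyze it for the interior impedance problem on convex polygons and polyhedra, with linear finite elements on uniformly refined meshes. The cycle uses a complex shift that leaves the solution unchanged, and one damped Jacobi step per visit to a level, evaluated at the average of the coarse iterates. It converges whenever the finite element matrix is nonsingular. With linear interpolation and bounded cycle indices, the field of values in a multilevel inner product stays away from the origin if and only if $\rho\sum_\ell (kh_\ell)^2/\nu_\ell$ stays bounded. Here $1/\rho$ is the inf-sup constant on the finest mesh and $\nu_\ell$ counts the visits to the mesh of size $h_\ell$. For a homogeneous medium and $h$ a small multiple of $k^{-3/2}$, the contraction is therefore uniform in $k$ exactly when the cycle index is at least five. On pollution-free meshes with $N$ unknowns, the error in the multilevel norm is reduced by a fixed factor in $O(N)$ operations, setup included, uniformly in $k$. This holds in three dimensions for any refractive index between two positive constants, and in two dimensions, with quadratic interpolation and a variable cycle index, for a piecewise Lipschitz index.
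\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polygon or polyhedron with boundary $\Gamma$, let $k\ge1$, and let $\eta$ be a measurable function with $0<\eta_{\min}\le\eta\le\eta_{\max}$. We consider the impedance problem
\begin{equation}\label{eq:helm}
\left\{\begin{array}{rl}
-\Delta u-k^2\eta u=f_1&\text{in }\Omega,\\
\partial_nu-iku=f_2&\text{on }\Gamma,
\end{array}\right.
\end{equation}
and the system
\begin{equation}\label{eq:ls}
\A\bu=\f,\qquad \A\in\mathbb C^{N\times N},
\end{equation}
obtained with linear finite elements on a mesh of size $h$. For $\eta=1$ the pollution error is under control when $k^3h^2$ is small \cite{Wu}. Our question is whether a multigrid method can then solve \eqref{eq:ls} in $O(N)$ operations, with a constant independent of $k$.

Classical multigrid theory for indefinite problems \cite{Bank,BKP} requires an exact solve on a sufficiently fine coarsest mesh. The shifted Laplace preconditioner \cite{EOV} avoids this by replacing $k^2$ with $k^2+i\varepsilon$. However, it is known to give bounded GMRES iteration counts when $\varepsilon/k$ is small \cite{GGS}, while standard multigrid needs $\varepsilon\sim k^2$ to invert it \cite{CG}. Cotter, Hope-Collins and Knook \cite{CHK} bridge these two regimes with $O(k)$ shifted solves on the fine mesh. The $O(N)$ cost of the WaveHoltz solver in \cite{ABHS} refers to a fixed frequency.

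Our starting point is the work of Garc\'ia Ramos and Nabben \cite{GRN}. They add a coarse grid correction to the shifted Laplacian with $\varepsilon\sim k^2$, and prove by a field-of-values argument that GMRES converges independently of $k$ if the coarse mesh size $H$ makes $Hk^2$ small. For two-level Schwarz methods and problems with absorbing layers, Galkowski, Spence and Tournier \cite{GST} recently reached the preasymptotic condition, which for linear elements without trapping asks that $k^3H^2$ be small, with $O(\log k)$ iterations. They also review the theory for other coarse spaces. Both results assume an exact coarse solve, and in both the coarse problem is itself a pollution-free discretization of a Helmholtz problem.

In practice the coarse problem is treated recursively, as in the multilevel Krylov method \cite{EN}. The experiments in \cite{GRN} suggest that a few inner iterations per level preserve $k$-independent convergence when $h\sim k^{-3/2}$, but this is outside the theory given there. Level-dependent complex shifts \cite{CRV}, higher-order interpolation \cite{DV,CDV} and real shifts on coarse levels \cite{YT} are supported by spectral analysis and experiments. We know of no published proof that a multigrid cycle for \eqref{eq:ls} has both a contraction number and a cost per unknown that are uniform in $k$.

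A rough count indicates what to expect. On a mesh of size $h_\ell$, a wave crossing $\Omega$ accumulates a phase error of order $k^3h_\ell^2$. If that many visits to the level suffice to correct it, the level costs $k^3h_\ell^{2-d}$ operations. For $h\sim k^{-3/2}$ these costs sum to $O(N)$ when $d=3$, and $d=2$ is borderline. There are two obstacles to a proof. No useful stability estimate is available for the coarse Galerkin matrices, and the loss of a constant factor on each level would amount to a power of $k$.

We overcome both by two changes to the usual cycle. First, we replace \eqref{eq:ls} by the equivalent system
\[
(\A-i\omega\A\C\A)\bu=\f-i\omega\A\C\f,
\]
where $\C$ is the BPX preconditioner \cite{BPX} for $-\Delta+k^2$ and $\omega$ is a fixed constant. Second, the smoother on each level uses the residual of the \emph{average} of the coarse iterates. The whole cycle then satisfies a single energy inequality, and no coarse matrix is inverted, either in the algorithm or in the proof.

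Our main result is Theorem~\ref{thm:main}. The cycle converges whenever $\A$ is nonsingular. With linear interpolation and bounded cycle indices, its contraction number $q$ in a multilevel norm satisfies
\[
1-\frac{C}{\mu}\le q\le1-\frac{c}{(1+\mu)^2},
\qquad \mu\sim\rho\sum_\ell\frac{(kh_\ell)^2}{\nu_\ell},
\]
where $\nu_\ell$ counts the visits to level $\ell$ and $1/\rho$ is the inf-sup constant on the finest mesh. At the pollution threshold, the contraction is thus uniform in $k$ if and only if the cycle index is at least $5$ (Corollary~\ref{cor:index}). Since $5<2^3$, this gives linear cost in three dimensions. In two dimensions we obtain linear cost with quadratic interpolation, under a mild regularity assumption on $\eta$ (Corollary~\ref{cor:cost}). These cost bounds concern pollution-free meshes, and not a fixed number of points per wavelength.

Several ingredients have precedents. The product $\A\C\A$ is related to preconditioned normal equations \cite{BLP}, and on a single level our step is the extragradient step \cite{Kor}. Updating an expensive component rarely, from averages of a cheap one, is the idea behind sliding and multi-timescale methods in optimization \cite{LO,ZJ}. It also occurs in multi-adaptive time stepping \cite{Logg} and in the composition of quantum algorithms \cite{BJY}. The benefit of higher-order interpolation for Helmholtz deflation was found in \cite{DV}.

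Section~2 collects facts on the continuous problem and the mesh hierarchy. In section~3 we define the preconditioner and prove the main theorem. Section~4 derives the critical cycle index and the cost bounds.

\section{Preliminaries: The variational problem and the finite element hierarchy}

We write $a\lsim b$ if $a\le Cb$ with $C$ independent of $k$, $h$, the level and the functions involved, and $a\sim b$ if also $b\lsim a$. The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. For a Hermitian positive semidefinite matrix $\mathbf H$ we put $\|\x\|_{\mathbf H}^2=\x^*\mathbf H\x$. The spectral norm is $\|\cdot\|_2$.

We equip $H^1(\Omega)$ with the inner product $(v,w)_{1,k}=(\nabla v,\nabla w)+k^2(v,w)$. The form of \eqref{eq:helm} is
\[
a(v,w)=(\nabla v,\nabla w)-k^2(\eta v,w)-ik(v,w)_{L^2(\Gamma)}=(v-Tv,w)_{1,k},
\]
where $T:H^1(\Omega)\to H^1(\Omega)$ is defined by
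\[
(Tv,w)_{1,k}=k^2((1+\eta)v,w)+ik(v,w)_{L^2(\Gamma)}.
\]
Since $k\|v\|_{L^2(\Gamma)}^2\lsim\|v\|_{1,k}^2$, both $a$ and $T$ are bounded uniformly in $k$. Let $\rho_c=\|(I-T)^{-1}\|$ be the reciprocal of the inf-sup constant of $a$. For $\eta=1$ one has $\rho_c\sim k$. The upper bound follows from the stability estimates in \cite{Mel,Het}, and the lower bound by applying $I-T$ to a plane wave times a cutoff function. For other $\eta$ we make no assumption on the growth of $\rho_c$.

The following assumption is used only with quadratic interpolation.
\begin{itemize}
\item[(R)] We have $d=2$, and multiplication by $\eta$ is bounded on $H^\sigma(\Omega)$ for some $\sigma$ with $0<\sigma<\min\{1/2,\pi/\vartheta-1\}$, where $\vartheta$ is the largest angle of $\Omega$.
\end{itemize}
It holds if $\eta$ is Lipschitz on each piece of a finite partition of $\Omega$ into polygons. Under (R), constants may depend on $\sigma$ and on the norm of this multiplication.

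\begin{lemma}\label{lem:reg}
For $v\in H^1(\Omega)$ and $0\le t\le2$ we have $\|Tv\|_{H^t}\lsim k^{t-1}\|v\|_{1,k}$. Under {\rm(R)}, also $\|T^2v\|_{H^{2+\sigma}}\lsim k^{1+\sigma}\|v\|_{1,k}$.
\end{lemma}

\begin{proof}
We first show that a weak solution of $-\Delta z=g$, $\partial_nz=\psi|_\Gamma$ satisfies
\begin{equation}\label{eq:shift}
\|z\|_{H^{2+s}(\Omega)}\lsim\|g\|_{H^s(\Omega)}+\|\psi\|_{H^{1+s}(\Omega)}+\|z\|_{H^1(\Omega)}
\end{equation}
for $s=0$, and for $s=\sigma$ under (R).

For each face $\Sigma$ of dimension $d-2$, choose a constant vector $\beta_\Sigma$ with $\beta_\Sigma\cdot n=1$ on the two facets containing $\Sigma$. Let $\chi_\Sigma$ be the minimum of the distances to the hyperplanes of all other facets. The bounded field $\beta=\sum\chi_\Sigma\beta_\Sigma/\sum\chi_\Sigma$ satisfies $\beta\cdot n=1$ on $\Gamma$. Its denominator is piecewise affine. It is positive on $\overline\Omega$ if $d=2$, and vanishes only at the vertices if $d=3$. Thus $\beta$ is Lipschitz if $d=2$, and $|\nabla\beta|$ is at most a constant over the distance to the vertices if $d=3$. Using Hardy's inequality in the latter case, we get $\|\psi\beta\|_{H^1}\lsim\|\psi\|_{H^1}$. The field $\nabla z-\psi\beta$ has divergence and curl in $L^2$ and zero normal trace. On a convex domain the space of such fields embeds in $H^1$ \cite{GR,ABDG}. This gives \eqref{eq:shift} for $s=0$.

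Under (R), the homogeneous Dirichlet and Neumann problems for the Laplacian map $H^\sigma$ data boundedly to $H^{2+\sigma}$ solutions \cite{Dauge}. Replace the minimum in $\chi_\Sigma$ by the product, which makes $\beta$ smooth on $\overline\Omega$ for $d=2$. Let $\phi\in H^1_0(\Omega)$ solve $-\Delta\phi=\operatorname{rot}(\psi\beta)$. Then $\psi\beta-\operatorname{curl}\phi=\nabla\zeta$ with $\partial_n\zeta=\psi$ and $\|\zeta\|_{H^{2+\sigma}}\lsim\|\psi\|_{H^{1+\sigma}}$. The Neumann result for $z-\zeta$ gives \eqref{eq:shift} for $s=\sigma$.

Now $z=Tv$ corresponds to $g=k^2((1+\eta)v-Tv)$ and $\psi=ikv$. The first claim follows for $t=0,1$ from the boundedness of $T$, for $t=2$ from \eqref{eq:shift}, and for the other $t$ by interpolation. For the second claim, apply \eqref{eq:shift} with $s=\sigma$ to $z=T(Tv)$, and use the first claim with $t=\sigma$ and $t=1+\sigma$.
\end{proof}

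\subsection{Finite element approximation}

Refine a fixed simplicial mesh of $\Omega$ uniformly, obtaining a nested shape-regular sequence. Let $\T_{-1},\T_0,\dots,\T_L$ be consecutive members of it, with element diameters comparable to $h_\ell=2^{-\ell}h_0$, where
\[
kh_0\sim1,\qquad h=h_L.
\]
Let $N_\ell\sim h_\ell^{-d}$ be the number of vertices of $\T_\ell$, and $N=N_L$. Let $\V_h$ be the space of continuous piecewise linear functions on $\T_L$, and identify $v\in\V_h$ with its nodal vector $\bv$. The matrices of $a$ and $(\cdot,\cdot)_{1,k}$ on $\V_h$ are $\A$ and $\K$. Then $\|\bv\|_\K=\|v\|_{1,k}$, $\A^T=\A$, and
\begin{equation}\label{eq:diss}
\Im(\bv^*\A\bv)\le0\qquad\text{for all }\bv.
\end{equation}
The reciprocal of the discrete inf-sup constant is $\rho=\|\K^{1/2}\A^{-1}\K^{1/2}\|_2$. If $Q$ is the $(\cdot,\cdot)_{1,k}$-orthogonal projection onto $\V_h$, Lemma~\ref{lem:reg} and nodal interpolation give
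\begin{equation}\label{eq:approx}
\|(I-Q)Tv\|_{1,k}\lsim kh\|v\|_{1,k}\qquad(v\in H^1(\Omega)).
\end{equation}
The next lemma is a form of the known preasymptotic stability estimate; compare \cite{Wu}.

\begin{lemma}\label{lem:stab}
There is $c_0>0$ such that $\rho_c(kh)^2\le c_0$ implies that $\A$ is nonsingular and $\rho\sim\rho_c$.
\end{lemma}

\begin{proof}
Write $I-T$ in blocks $A_{ij}$ with respect to $\V_h\oplus\V_h^\perp$, so that $\rho=\|A_{11}^{-1}\|$. Since $T^*v=\overline{T\bar v}$, \eqref{eq:approx} holds for $T^*$ too. Hence $A_{12}$, $A_{21}$ and $A_{22}-I$ have norm $\lsim kh$, and $kh$ is small because $\rho_c\gtrsim1$. The Schur complement $S=A_{11}-A_{12}A_{22}^{-1}A_{21}$ therefore satisfies $\|S-A_{11}\|\lsim(kh)^2$. Block elimination and $\|S\|\lsim1$ give $\|S^{-1}\|\sim\rho_c$. For small $c_0$, a Neumann series gives $\|A_{11}^{-1}\|\sim\|S^{-1}\|$.
\end{proof}

We call the mesh \emph{pollution-free} if $\rho_c(kh)^2\le c_0$. For $\eta=1$ this says that $k^3h^2$ is small.

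\subsection{Transfer operators and multilevel norms}

Let $p\in\{1,2\}$, and let $\U_\ell$ be the continuous piecewise polynomials of degree $p$ on $\T_{\ell+1-p}$. In both cases the Lagrange nodes of $\U_\ell$ are the vertices of $\T_\ell$. The prolongation $\P_\ell\in\mathbb R^{N_\ell\times N_{\ell-1}}$ represents the inclusion $\U_{\ell-1}\subset\U_\ell$, so it is linear or quadratic interpolation. The choice of $p$ does not affect the system \eqref{eq:ls}. For $0\le\ell\le L$ put
\[
\J_\ell=\P_L\cdots\P_{\ell+1},\qquad
\D_\ell=\operatorname{diag}(\J_\ell^*\K\J_\ell),\qquad
\R_\ell=\J_\ell\D_\ell^{-1}\J_\ell^*,\qquad
\C=\sum_{\ell=0}^L\R_\ell,
\]
with $\J_L=\I$. For positive weights $\lambda_\ell$ we have the standard identity
\begin{equation}\label{eq:asm}
\bv^*\Big(\sum_\ell\lambda_\ell\R_\ell\Big)^{-1}\bv
=\min\Big\{\sum_\ell\lambda_\ell^{-1}\|\x_\ell\|_{\D_\ell}^2:\ \sum_\ell\J_\ell\x_\ell=\bv\Big\}.
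\end{equation}

\begin{lemma}\label{lem:bpx}
If $\x$ is the nodal vector of $w\in\U_\ell$, then $\|\x\|_{\D_\ell}\sim h_\ell^{-1}\|w\|$. Moreover, $\C$ and $\K^{-1}$ are spectrally equivalent, uniformly in $k$ and $L$.
\end{lemma}

\begin{proof}
Let $w\in\U_L$ and $v\in\V_h$ have the same nodal values. By scaling on each element, $\|w\|\sim\|v\|$ and $\|\nabla w\|\sim\|\nabla v\|$. Since $kh_\ell\lsim1$, the diagonal entries of $\D_\ell$ are thus $\sim h_\ell^{d-2}$, which gives the first claim.

For Lagrange elements of fixed degree, $\|w\|_{H^1}^2\sim\inf\sum_\ell h_\ell^{-2}\|w_\ell\|^2$, where $w=\sum w_\ell$ is split over all levels down to the initial mesh \cite{Osw}. Also,
\[
k\Big\|\sum_{\ell\ge1}w_\ell\Big\|\lsim\Big(\sum_{\ell\ge1}h_\ell^{-2}\|w_\ell\|^2\Big)^{1/2}.
\]
Since $k\sim h_0^{-1}$, every splitting over the levels $0,\dots,L$ therefore satisfies $\|w\|_{1,k}^2\lsim\sum h_\ell^{-2}\|w_\ell\|^2$. Merging the levels $\ell\le0$ of an optimal splitting gives one that satisfies the reverse bound. Now use \eqref{eq:asm} with $\lambda_\ell=1$.
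\end{proof}

For $p=1$ we also use the strengthened Cauchy--Schwarz inequality \cite{Xu}
\begin{equation}\label{eq:scs}
|(\nabla v,\nabla w)|\lsim2^{-|j-\ell|/2}h_j^{-1}h_\ell^{-1}\|v\|\|w\|\qquad(v\in\U_j,\ w\in\U_\ell).
\end{equation}
Finally, the field of values of a matrix $\mathbf M$ in the inner product given by a positive definite $\mathbf H$ is $\mathcal F_{\mathbf H}(\mathbf M)=\{\x^*\mathbf H\mathbf M\x:\|\x\|_{\mathbf H}=1\}$.

\section{A multigrid preconditioner for the Helmholtz equation based on a consistent shift}

From now on $\A$ is nonsingular. By Lemma~\ref{lem:bpx} and the continuity of $a$, we can fix $\omega>0$, independent of $k$ and $h$, such that
\begin{equation}\label{eq:omega}
\omega\|\C^{1/2}\A\C^{1/2}\|_2\le1/5.
\end{equation}
The shifted system and its Galerkin coarse matrices are
\[
\Ah=\A-i\omega\A\C\A,\qquad\hat\f=\f-i\omega\A\C\f,\qquad\Ah_\ell=\J_\ell^*\Ah\J_\ell.
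\]
The solution of \eqref{eq:ls} satisfies $\Ah\bu=\hat\f$. Choose positive integers $\gamma_0,\dots,\gamma_L$, and put
\[
\nu_\ell=\gamma_\ell\gamma_{\ell+1}\cdots\gamma_L,\qquad
\W=\sum_{\ell=0}^L\nu_\ell\R_\ell,\qquad\text{so that}\quad\nu_L\C\le\W\le\nu_0\C.
\]
The following procedure takes $\gamma_\ell$ steps on level $\ell$. It returns the final correction $\bc$ and two weighted means $\bs_1,\bs_2$ of the intermediate corrections.

\begin{quote}
\textbf{Procedure} $\mathrm{MG}_\ell(\br)$, for $\br\in\mathbb C^{N_\ell}$. Set $\bc=\bs_1=\bs_2=0$. For $j=1,\dots,\gamma_\ell$:
\begin{enumerate}
\item If $\ell>0$, call $\mathrm{MG}_{\ell-1}(\P_\ell^*(\br-\Ah_\ell\bc))$, and let $\bc',\bs_1',\bs_2'$ be its three outputs multiplied by $\P_\ell$. If $\ell=0$, let $\bc'=\bs_1'=\bs_2'=0$.
\item Set $\bv=\bc+\bs_1'$.
\item Set $\bs_1\leftarrow\bs_1+\gamma_\ell^{-1}\bv$ and $\bs_2\leftarrow\bs_2+\gamma_\ell^{-2}\big((\gamma_\ell-j)\bv+\tfrac12\bc+\bs_2'\big)$.
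\item Set $\bc\leftarrow\bc+\bc'+i\omega\D_\ell^{-1}(\br-\Ah_\ell\bv)$.
\end{enumerate}
Return $(\bc,\bs_1,\bs_2)$.
\end{quote}

The preconditioner is the linear map
\begin{equation}\label{eq:B}
\B\br=i\omega\W\big(\tfrac12\br-\Ah\bs_2\big),\qquad\text{where }(\bc,\bs_1,\bs_2)=\mathrm{MG}_L(\br).
\end{equation}
One application makes $\nu_\ell$ Jacobi steps on level $\ell$. The \emph{$\gamma$-cycle} is the choice $\gamma_L=1$ and $\gamma_\ell=\gamma$ for $\ell<L$; thus $\gamma=1,2$ are the V- and W-cycles. We study the iteration
\begin{equation}\label{eq:iter}
\bu^{(0)}=0,\qquad\bu^{(m+1)}=\bu^{(m)}+\B(\hat\f-\Ah\bu^{(m)}),
\end{equation}
with error propagation matrix $\E=\I-\B\Ah$, and GMRES for $\B\Ah\bu=\B\hat\f$ in the $\W^{-1}$ inner product. By \eqref{eq:B}, every Krylov vector is computed in the form $\W\x$ with $\x$ known, so GMRES never has to invert $\W$.

If $p=1$ we set $\sigma=0$. If $p=2$ we assume (R). Define
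\begin{equation}\label{eq:mu}
\delta^2=\frac{(kh)^2}{\nu_L}+\sum_{\ell=0}^L\frac{(kh_\ell)^{2+2\sigma}}{\nu_\ell},\qquad\mu=\rho\,\delta^2.
\end{equation}
Note that $\delta\lsim1$. For $p=1$ the first term merely repeats the last term of the sum. We assume $\gamma_\ell\le\bar\gamma$ for $\ell<L$. Constants may depend on $\omega$ and $\bar\gamma$, but not otherwise on the $\gamma_\ell$.

\begin{theorem}\label{thm:main}
Under the assumptions above, let $q=\|\E\|_\Wi$. There are constants $c,C>0$, independent of $k$ and $h$, with the following properties.
\begin{itemize}
\item[(a)] We have $q\le1-c/(1+\mu)^2$. The field of values $\mathcal F_\Wi(\B\Ah)$ lies in the disc with centre $1$ and radius $q$. The error of \eqref{eq:iter} and the GMRES residual are reduced in the $\W^{-1}$ norm at least by the factor $q^m$ in $m$ steps.
\item[(b)] If $p=1$, or if $\nu_0\delta^2\lsim1$, then for all $\f$ and all $m\ge1$
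\[
\|\bu-\bu^{(m)}\|_\K\le Cq^{m-1}\big(\|\bu\|_\K+(kh)^{-1}\|\f\|_\Ki\big).
\]
\item[(c)] If $p=1$, then $\mathcal F_\Wi(\B\Ah)$ contains a point of modulus at most $C/\mu$, and so $q\ge1-C/\mu$. Moreover, there is $\f\ne0$ for which
\[
\|\bu-\bu^{(m)}\|_\K\ge(1-Cm/\mu)\|\bu\|_\K\qquad\text{for all }m\ge0.
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Outline of the proof of Theorem~\ref{thm:main}.}
\begin{enumerate}
\item The shift makes the imaginary part of $\Ah^{-1}$ dominate a multiple of $\C$ (Lemma~\ref{lem:shift}).
\item The cycle is a time discretization of $\dot\z=-i\omega\W\Ah\z$ in which level $\ell$ has step size $1/\nu_\ell$ (Lemma~\ref{lem:time}). The shift absorbs the energy that this discretization creates, on all levels at once (Lemma~\ref{lem:energy}).
\item Averaging in time gives a contraction, governed by $\|\W^{-1/2}\Ah^{-1}\W^{-1/2}\|_2$ (Proposition~\ref{prop:contr}).
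\item A function with a small residual has a component of relative size $(kh_\ell)^{1+\sigma}$ on level $\ell$, apart from a remainder of size $kh$. This bounds the last norm by $1+\mu$ (Lemmas~\ref{lem:upper} and~\ref{lem:kappa}).
\item For $p=1$ these components cannot be smaller, because a piecewise linear function is harmonic inside each element (Lemma~\ref{lem:lower}). This leads to (b) and (c) through Lemma~\ref{lem:EB}.
\end{enumerate}
The first three steps are algebraic. They hold for every nonsingular $\A$ satisfying \eqref{eq:diss}, arbitrary prolongations and arbitrary Hermitian positive definite $\D_\ell$, provided that \eqref{eq:omega} holds.

\begin{lemma}[Properties of the shift]\label{lem:shift}
Let $\X=i\omega\C^{1/2}\A\C^{1/2}$. Then $\Ah$ is nonsingular, and
\begin{equation}\label{eq:inv}
\Ah^{-1}=\A^{-1}+i\omega\C^{1/2}(\I-\X)^{-1}\C^{1/2}.
\end{equation}
For all $\br$ and $\bv$,
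\begin{equation}\label{eq:coco}
\Im(\br^*\Ah^{-1}\br)\ge\tfrac34\omega\|\br\|_\C^2,\qquad
\tfrac45\|\A\bv\|_\C\le\|\Ah\bv\|_\C\le\tfrac65\|\A\bv\|_\C.
\end{equation}
\end{lemma}

\begin{proof}
We have $\|\X\|_2\le1/5$, so $\|(\I-\X)^{-1}-\I\|_2\le1/4$. Also $\Ah=\A(\I-i\omega\C\A)$ and $\I-i\omega\C\A=\C^{1/2}(\I-\X)\C^{-1/2}$. Hence $\Ah$ is nonsingular, and $\Ah^{-1}=\A^{-1}+i\omega(\I-i\omega\C\A)^{-1}\C$, which is \eqref{eq:inv}. By \eqref{eq:diss}, $\Im(\br^*\A^{-1}\br)\ge0$, and the first bound follows. The second follows from $\C^{1/2}\Ah=(\I-\X)\C^{1/2}\A$.
\end{proof}

Consider a run of $\mathrm{MG}_L(\br)$. Assign to the $j$th of the $\nu_\ell$ steps on level $\ell$ the time interval $[(j-1)/\nu_\ell,j/\nu_\ell)$. Its Jacobi increment is the last term in line~4, multiplied by $\J_\ell$, and it takes effect at the right endpoint. Let $\y(t)\in\mathbb C^N$ be the sum of the increments, from all levels, that have taken effect by time $t$. Put
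\[
\g(t)=\br-\Ah\y(t),\qquad t_\ell=\lfloor\nu_\ell t\rfloor/\nu_\ell.
\]
Integrals of vectors and their norms below are with respect to time.

\begin{lemma}[The cycle as a time discretization]\label{lem:time}
We have
\[
\y(t)=i\omega\sum_\ell\nu_\ell\R_\ell\int_0^{t_\ell}\g,\qquad
\B\br=i\omega\W\int_0^1(1-t)\g(t)\,dt.
\]
\end{lemma}

\begin{proof}
A call of $\mathrm{MG}_\ell$ starting at time $t^0$ receives the argument $\J_\ell^*\g(t^0)$. During the call no finer level acts. Hence $\y=\y(t^0)+\J_\ell\tilde\y(\tau)$, where $\tau\in[0,1)$ is the rescaled time of the call and $\tilde\y$ is the sum of the increments made so far in the call, in level-$\ell$ coordinates. We claim that the output $\bc$ is the sum of all increments of the call, and that
\[
\bs_1=\int_0^1\tilde\y\,d\tau,\qquad\bs_2=\int_0^1(1-\tau)\tilde\y\,d\tau.
\]
This follows by induction on $\ell$. During step $j$, $\tilde\y$ is the current $\bc$ plus the prolongated increments of the inner call. Its mean over the step is therefore $\bv$. With $\tau=(j-1+\tau')/\gamma_\ell$ we have $1-\tau=((\gamma_\ell-j)+(1-\tau'))/\gamma_\ell$, which gives both formulas in line~3.

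Consequently the residual in line~4 is the mean of $\J_\ell^*\g$ over the step. The increment is thus $i\omega\nu_\ell\R_\ell$ times the integral of $\g$ over the step. Summation gives the formula for $\y$, and \eqref{eq:B} gives the formula for $\B\br$.
\end{proof}

For any $\w\in\mathbb C^N$ define
\begin{equation}\label{eq:ez}
\be(t)=\w-\y(t),\qquad\z(t)=\w-i\omega\W\int_0^t\g,\qquad\text{so that}\quad\int_0^1\z=\w-\B\br.
\end{equation}

\begin{lemma}[Energy inequality]\label{lem:energy}
For all $\w,\br$ and $0\le t\le1$,
\begin{align}
\|\z(t)\|_\Wi^2&\le\|\w\|_\Wi^2-2\omega\int_0^t\Im(\g^*\be)+\omega^2\int_0^t\|\g\|_\C^2,\label{eq:en}\\
\|\be(t)-\z(t)\|_\Wi^2&\le\omega^2\int_0^t\|\g\|_\C^2,\qquad
\int_0^1\|\be-\z\|_{\C^{-1}}^2\le\omega^2\int_0^1\|\g\|_\C^2.\label{eq:lag}
\end{align}
If $\br=\Ah\w$, then
\begin{equation}\label{eq:decay}
\|\z(t)\|_\Wi^2+\frac{\omega^2}{2}\int_0^t\|\g\|_\C^2\le\|\w\|_\Wi^2.
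\end{equation}
\end{lemma}

\begin{proof}
Let $\bd_\ell(t)=\int_{t_\ell}^t\g$. By Lemma~\ref{lem:time} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:d}
\be-\z=i\omega\sum_\ell\nu_\ell\R_\ell\bd_\ell,\qquad
\nu_\ell\|\bd_\ell(t)\|_{\R_\ell}^2\le\int_{t_\ell}^t\|\g\|_{\R_\ell}^2.
\end{equation}
Away from the multiples of $1/\nu_0$ we have $\dot\bd_\ell=\g$, so
\[
\frac d{dt}\|\z\|_\Wi^2=-2\omega\Im(\g^*\z)
=-2\omega\Im(\g^*\be)+\omega^2\sum_\ell\nu_\ell\frac d{dt}\|\bd_\ell\|_{\R_\ell}^2.
\]
Integrate the $\ell$th summand separately over each complete or incomplete step of level $\ell$ in $[0,t]$. The vector $\bd_\ell$ vanishes at the start of each step, so \eqref{eq:d} bounds the total by $\int_0^t\|\g\|_{\R_\ell}^2$. Since $\z$ is continuous and $\sum\R_\ell=\C$, this proves \eqref{eq:en}.

For \eqref{eq:lag}, use \eqref{eq:asm} with $\x_\ell=i\omega\nu_\ell\D_\ell^{-1}\J_\ell^*\bd_\ell$, for which $\|\x_\ell\|_{\D_\ell}^2\le\omega^2\nu_\ell\int_{t_\ell}^t\|\g\|_{\R_\ell}^2$. The weights $\lambda_\ell=\nu_\ell$ give the first bound. The weights $\lambda_\ell=1$ and integration in $t$ give the second.

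If $\br=\Ah\w$, then $\be=\Ah^{-1}\g$, and \eqref{eq:decay} follows from \eqref{eq:en} and \eqref{eq:coco}.
\end{proof}

\begin{proposition}[Convergence without a coarse mesh condition]\label{prop:contr}
Let $\kappa=\omega^{-1}\|\W^{-1/2}\Ah^{-1}\W^{-1/2}\|_2$. Then
\[
\|\E\|_\Wi^2\le1-\frac1{24\kappa^2+4}.
\]
\end{proposition}

\begin{proof}
All vector norms in this proof are $\W^{-1}$ norms. Take $\br=\Ah\w$, so that $\E\w=\bar\z:=\int_0^1\z$. Put $V^2=\int_0^1\|\z-\bar\z\|^2$ and $S^2=\int_0^1\|\be-\z\|^2$. By \eqref{eq:decay} and \eqref{eq:lag}, $\|\z\|^2+\frac12\|\be-\z\|^2\le\|\w\|^2$ at all times. Integration gives
\begin{equation}\label{eq:var}
V^2+\tfrac12S^2\le\|\w\|^2-\|\bar\z\|^2.
\end{equation}
Let $\varphi(t)=6t(1-t)$. On $[0,1]$ we have $\int\varphi=1$, $\int\varphi^2=6/5$, $\int(\varphi-1)^2=1/5$ and $\int\dot\varphi^2=12$. Since $\dot\z=-i\omega\W\Ah\be$, integration by parts gives
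\[
i\omega\W\Ah\int_0^1\varphi\,\be=\int_0^1\dot\varphi\,(\z-\bar\z),
\qquad\text{hence}\qquad\Big\|\int_0^1\varphi\,\be\Big\|\le\sqrt{12}\,\kappa V.
\]
From $\bar\z=\int\varphi\be-\int(\varphi-1)(\z-\bar\z)-\int\varphi(\be-\z)$ we obtain
\[
\|\bar\z\|^2\le\Big((\sqrt{12}\,\kappa+5^{-1/2})V+\sqrt{6/5}\,S\Big)^2
\le(24\kappa^2+3)\big(V^2+\tfrac12S^2\big).
\]
Insert \eqref{eq:var} and rearrange.
\end{proof}

We now return to the Helmholtz problem.

\begin{lemma}[Upper bound for the multilevel norm]\label{lem:upper}
For all $\bv$,
\[
\|\bv\|_\Wi\lsim\delta\|\bv\|_\K+\nu_L^{-1/2}\|\A\bv\|_\Ki.
\]
\end{lemma}

\begin{proof}
We have $\|Q(v-Tv)\|_{1,k}=\|\A\bv\|_\Ki$ and $(I-Q)v=0$. By \eqref{eq:approx},
\[
\|v-Tv\|_{1,k}\lsim\|\A\bv\|_\Ki+kh\|\bv\|_\K.
\]
Let $w=T^2v$. The same bound holds for $v-w=(I+T)(v-Tv)$. By Lemma~\ref{lem:reg}, $\|w\|_{H^t}\lsim k^{t-1}\|\bv\|_\K$ for $t=0,2,2+\sigma$. In particular $w$ is continuous. Let $\w_\ell$ be its vector of values at the vertices of $\T_\ell$. The linear interpolant of $w$ on $\T_L$ has error $\lsim kh\|\bv\|_\K$ in $\|\cdot\|_{1,k}$. Thus $\W\ge\nu_L\C$ and Lemma~\ref{lem:bpx} give
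\[
\|\bv-\w_L\|_\Wi\lsim\nu_L^{-1/2}\|\bv-\w_L\|_\K\lsim\nu_L^{-1/2}\big(\|\A\bv\|_\Ki+kh\|\bv\|_\K\big).
\]

Next, $\w_L=\sum\J_\ell\x_\ell$ with $\x_0=\w_0$ and $\x_\ell=\w_\ell-\P_\ell\w_{\ell-1}$. Let $\Pi_\ell$ be nodal interpolation into $\U_\ell$. Since $2+\sigma\le p+1$, we have for $\ell\ge1$
\[
\|\x_\ell\|_{\D_\ell}\sim h_\ell^{-1}\|\Pi_\ell w-\Pi_{\ell-1}w\|
\lsim h_\ell^{1+\sigma}\|w\|_{H^{2+\sigma}}\lsim(kh_\ell)^{1+\sigma}\|\bv\|_\K.
\]
The last bound also holds for $\ell=0$, because $\|\x_0\|_{\D_0}\lsim h_0^{-1}\|w\|+h_0\|w\|_{H^2}$ and $kh_0\sim1$. By \eqref{eq:asm}, $\|\w_L\|_\Wi\lsim\delta\|\bv\|_\K$.
\end{proof}

\begin{lemma}\label{lem:kappa}
We have $\kappa\lsim1+\mu$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:upper} with $\bv=\A^{-1}\br$ gives $\|\W^{-1/2}\A^{-1}\K^{1/2}\|_2\lsim\delta\rho+1$. The three factors are symmetric matrices, so transposition gives $\|\A^{-1}\br\|_\K\lsim(\delta\rho+1)\|\br\|_\W$. We apply Lemma~\ref{lem:upper} again, using $\|\br\|_\Ki\lsim\|\br\|_\W$:
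\[
\|\A^{-1}\br\|_\Wi\lsim\big(\delta(\delta\rho+1)+1\big)\|\br\|_\W\lsim(1+\mu)\|\br\|_\W.
\]
Since $\C\le\W$, the second term of \eqref{eq:inv} contributes at most $5/4$ to $\kappa$.
\end{proof}

\begin{lemma}[Lower bound for the multilevel norm]\label{lem:lower}
If $p=1$, or if $\nu_0\delta^2\lsim1$, then for all $\bv$
\[
\delta\|\bv\|_\K\lsim\|\bv\|_\Wi+\|\Ah\bv\|_\C.
\]
\end{lemma}

\begin{proof}
If $\nu_0\delta^2\lsim1$, this follows from $\W\le\nu_0\C$ and Lemma~\ref{lem:bpx}. So let $p=1$, and let $J\ge1$ be a fixed integer, chosen below. If $L<J$, then $\nu_0\delta^2\lsim\nu_0/\nu_L\le\bar\gamma^J$. We may therefore assume $L\ge J$.

Take the minimizing splitting in \eqref{eq:asm} for the weights $\nu_j$. It gives $v=\sum v_j$ with $v_j\in\U_j$ and
\[
\sum_j\alpha_j^2/\nu_j\sim\|\bv\|_\Wi^2,\qquad\alpha_j=h_j^{-1}\|v_j\|.
\]
Put $r_j=\|\A\bv\|_{\R_j}$, so that $\sum r_j^2=\|\A\bv\|_\C^2$.

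Fix $\ell\le L-J$, and let $v'=\sum_{j\le\ell}v_j$ and $v''=v-v'$. Let $w\in\U_{\ell+J}$ agree with $v'$ at those vertices of $\T_{\ell+J}$ that are interior to an element of $\T_\ell$, and vanish at the other vertices. On each element of $\T_\ell$ the function $v'$ is affine, and $w-v'$ is bounded by $\max|v'|$ and supported in a layer of relative volume $\lsim2^{-J}$. Hence $\|w-v'\|\le C2^{-J/2}\|v'\|$ with $C$ independent of $J$. Fix $J$ so large that
\[
\Re(\eta v',w)\ge\tfrac12\eta_{\min}\|v'\|^2,\qquad\|w\|\le2\|v'\|.
\]
The function $w$ vanishes on the boundary of every element of $\T_\ell$. Thus $w|_\Gamma=0$ and $(\nabla v',\nabla w)=0$, and so
\[
k^2(\eta v',w)=-a(v,w)+(\nabla v'',\nabla w)-k^2(\eta v'',w).
\]
We have $|a(v,w)|\lsim r_{\ell+J}h_\ell^{-1}\|w\|$ by Lemma~\ref{lem:bpx}, and $k^2h_\ell\|v''\|\lsim\sum_{j>\ell}2^{\ell-j}\alpha_j$ because $kh_\ell\lsim1$. With \eqref{eq:scs} for the middle term, it follows that
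\[
k^2h_\ell\|v\|\le k^2h_\ell(\|v'\|+\|v''\|)\lsim r_{\ell+J}+\sum_{j>\ell}2^{(\ell-j)/2}\alpha_j.
\]
Square this, divide by $\nu_\ell$, and sum over $\ell\le L-J$. Since $\nu_\ell\ge\nu_j\ge1$ for $j>\ell$, Young's convolution inequality gives
\[
k^2\|v\|^2\sum_{\ell\le L-J}\frac{(kh_\ell)^2}{\nu_\ell}\lsim\|\A\bv\|_\C^2+\|\bv\|_\Wi^2.
\]
The sum on the left is $\sim\delta^2$, because $\nu_{L-J}\le\bar\gamma^J\nu_L$. Finally, the identity $\|v\|_{1,k}^2=\Re a(v,v)+k^2((1+\eta)v,v)$ implies $\|\bv\|_\K\lsim\|\A\bv\|_\C+k\|v\|$. The claim follows from $\delta\lsim1$ and \eqref{eq:coco}.
\end{proof}

\begin{lemma}[Bounds on $\E$ and $\B$]\label{lem:EB}
Under the hypothesis of Lemma~\ref{lem:lower}, for all $\w$ and $\br$,
\[
\|\E\w\|_\K\lsim\delta^{-1}\|\w\|_\Wi,\qquad
\|\B\br\|_\Wi\lsim\delta^{-1}\|\br\|_\C,\qquad
\|\B\br\|_\K\lsim\delta^{-2}\|\br\|_\C.
\]
\end{lemma}

\begin{proof}
For any $\w,\br$ in \eqref{eq:ez}, put
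\[
\Theta^2=\max_{0\le t\le1}\|\z(t)\|_\Wi^2+\int_0^1\|\g\|_\C^2.
\]
By \eqref{eq:lag}, $\|\be(t)\|_\Wi\lsim\Theta$ and $\int_0^1\|\be-\z\|_\K\lsim\Theta$. Since $\Ah\be=\g+\Ah\w-\br$, Lemma~\ref{lem:lower} applied to $\be(t)$ gives
\begin{equation}\label{eq:theta}
\delta\int_0^1\big(\|\be\|_\K+\|\z\|_\K\big)\lsim\Theta+\|\Ah\w-\br\|_\C.
\end{equation}
If $\br=\Ah\w$, then $\Theta\lsim\|\w\|_\Wi$ by \eqref{eq:decay}, and $\E\w=\int_0^1\z$. This proves the first bound.

For the other two take $\w=0$, so that $\B\br=-\int_0^1\z$ and $\Ah\be=\g-\br$. By \eqref{eq:coco},
\[
\Im(\g^*\be)\ge\tfrac34\omega\|\g-\br\|_\C^2-|\br^*\be|,
\qquad\text{and}\qquad\|\g-\br\|_\C^2\ge\tfrac56\|\g\|_\C^2-5\|\br\|_\C^2.
\]
Inserting these in \eqref{eq:en} gives
\[
\|\z(t)\|_\Wi^2+\frac{\omega^2}4\int_0^t\|\g\|_\C^2\le8\omega^2\|\br\|_\C^2+2\omega\int_0^1|\br^*\be|.
\]
Now $|\br^*\be|\lsim\|\br\|_\C\|\be\|_\K$, so \eqref{eq:theta} yields
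\[
\Theta^2\lsim\|\br\|_\C^2+\delta^{-1}\|\br\|_\C(\Theta+\|\br\|_\C).
\]
As $\delta\lsim1$, we conclude that $\Theta\lsim\delta^{-1}\|\br\|_\C$. This is the second bound, and the third follows from \eqref{eq:theta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The bound on $q$ follows from Proposition~\ref{prop:contr} and Lemma~\ref{lem:kappa}. The statement on the field of values follows from $\B\Ah=\I-\E$. For GMRES, compare with the residual polynomial $(1-x)^m$.

(b) We have $\bu-\bu^{(m)}=\E\,\E^{m-1}\bu$. By Lemmas~\ref{lem:EB} and~\ref{lem:upper},
\[
\|\bu-\bu^{(m)}\|_\K\lsim\delta^{-1}q^{m-1}\|\bu\|_\Wi
\lsim q^{m-1}\big(\|\bu\|_\K+\delta^{-1}\nu_L^{-1/2}\|\f\|_\Ki\big),
\]
and $\delta\nu_L^{1/2}\ge kh$ by \eqref{eq:mu}.

(c) Choose $\f$ with $\|\f\|_\Ki=1$ and $\|\bu\|_\K=\rho$. Then $\|\hat\f\|_\C\lsim1$ by \eqref{eq:coco}. Since $\bu^{(m)}=\sum_{j<m}\E^j\B\hat\f$ and $q\le1$, Lemma~\ref{lem:EB} gives
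\[
\|\bu^{(m)}\|_\K\lsim m\delta^{-2}=(m/\mu)\|\bu\|_\K.
\]
This proves the lower bound on the error.

By Lemma~\ref{lem:lower}, $\mu/\delta=\delta\rho\lsim\|\bu\|_\Wi+1$. If $\mu$ exceeds a suitable constant, this gives $\|\bu\|_\Wi\gtrsim\mu/\delta$, whereas $\|\B\Ah\bu\|_\Wi=\|\B\hat\f\|_\Wi\lsim1/\delta$. The point of the field of values defined by $\bu$ then has modulus $\lsim1/\mu$. For smaller $\mu$ the claim follows from (a) after enlarging $C$.
\end{proof}

\section{Cycle index and computational cost}

Although $\Ah$ is not sparse, its Galerkin matrices can be applied exactly at a cost proportional to their size. We count arithmetic operations, given $\A$, $\f$ and the meshes.

\begin{proposition}\label{prop:cost}
After a setup of $O(N)$ operations, one step of \eqref{eq:iter} takes $O(\sum_\ell\nu_\ell N_\ell)$ operations and $O(N)$ storage.
\end{proposition}

\begin{proof}
Let $\A_\ell=\J_\ell^*\A\J_\ell$, and define
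\begin{align*}
\C_0&=\D_0^{-1},&\C_\ell&=\D_\ell^{-1}+\P_\ell\C_{\ell-1}\P_\ell^*,\\
\Y_L&=0,&\Y_{\ell-1}&=\P_\ell^*(\Y_\ell+\A_\ell\D_\ell^{-1}\A_\ell)\P_\ell.
\end{align*}
By induction, $\J_\ell\C_\ell\J_\ell^*=\sum_{j\le\ell}\R_j$ and $\Y_\ell=\sum_{j>\ell}\J_\ell^*\A\R_j\A\J_\ell$. Therefore
\[
\Ah_\ell=\A_\ell-i\omega(\A_\ell\C_\ell\A_\ell+\Y_\ell).
\]
The columns of $\J_j$ represent functions with supports of diameter $O(h_j)$. Hence $\A_\ell$, $\Y_\ell$ and $\J_\ell^*\K\J_\ell$ couple only vertices at distance $O(h_\ell)$, and have $O(1)$ entries per row. They are formed from the next finer level in $O(N_\ell)$ operations. The recursion for $\C_\ell$ applies it in $O(\sum_{j\le\ell}N_j)=O(N_\ell)$ operations, and $\W$ is applied in the same way. Each of the $\nu_\ell$ steps on level $\ell$ therefore costs $O(N_\ell)$, apart from its inner call, and $O(1)$ vectors are stored per level.
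\end{proof}

\begin{corollary}[The critical cycle index]\label{cor:index}
Let $\eta=1$ and $p=1$, and consider pollution-free meshes with $h\sim k^{-3/2}$ as $k\to\infty$. For the $\gamma$-cycle, the following are equivalent:
\begin{itemize}
\item[(i)] $q$ stays bounded away from $1$;
\item[(ii)] $\mathcal F_\Wi(\B\Ah)$ stays bounded away from the origin;
\item[(iii)] $\gamma\ge5$.
\end{itemize}
For a suitable right-hand side, iteration \eqref{eq:iter} needs $\gtrsim k^{1-\frac12\log_2\gamma}$ steps to halve the error in $\|\cdot\|_{1,k}$ if $\gamma\le3$, and $\gtrsim\log k$ steps if $\gamma=4$.
\end{corollary}

\begin{proof}
Here $\nu_\ell=\gamma^{L-\ell}$, so
\begin{equation}\label{eq:geo}
\mu\sim\rho(kh)^2\sum_{j=0}^L(4/\gamma)^j.
\end{equation}
By Lemma~\ref{lem:stab}, $\rho(kh)^2\sim1$, and $2^L\sim k^{1/2}$. Thus $\mu\sim k^{1-\frac12\log_2\gamma}$ for $\gamma\le3$, $\mu\sim\log k$ for $\gamma=4$, and $\mu\sim1$ for $\gamma\ge5$. Apply parts (a) and (c) of Theorem~\ref{thm:main}.
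\end{proof}

\begin{corollary}[Linear cost]\label{cor:cost}
Let the mesh be pollution-free, and consider either of the following cases:
\begin{itemize}
\item[(a)] $d=3$, $p=1$, and the $5$-cycle;
\item[(b)] $d=2$, {\rm(R)} holds, $p=2$, and $\nu_\ell=4^{L-\ell}2^{-\theta_\ell}$ with $\theta_\ell=\lfloor\sigma\min\{\ell,L-\ell\}\rfloor$.
\end{itemize}
Then $q\le q_0<1$ with $q_0$ independent of $k$ and $h$. For $0<\mathrm{tol}\le1/2$, iteration \eqref{eq:iter} reaches
\begin{equation}\label{eq:tol}
\|\bu-\bu^{(m)}\|_\Wi\le\mathrm{tol}\,\|\bu\|_\Wi,\qquad
\|\bu-\bu^{(m)}\|_\K\le\mathrm{tol}\,\big(\|\bu\|_\K+(kh)^{-1}\|\f\|_\Ki\big)
\end{equation}
in $O(N\log(1/\mathrm{tol}))$ operations, setup included, and with $O(N)$ storage. The constants are independent of $k$ and $h$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:stab}, $\rho(kh)^2\lsim1$. In case (a), \eqref{eq:geo} gives $\mu\lsim1$, and $\sum\nu_\ell N_\ell\lsim N\sum_j(5/8)^j\lsim N$.

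In case (b) we have $\nu_L=1$ and $\nu_0=4^L$. Since $|\theta_{\ell+1}-\theta_\ell|\le1$, the indices $\gamma_\ell=\nu_\ell/\nu_{\ell+1}$, $\ell<L$, belong to $\{2,4,8\}$. From $\theta_\ell\le\sigma\ell$ we get
\[
\delta^2\lsim4^{-L}\Big(1+\sum_\ell2^{\theta_\ell}4^{-\sigma\ell}\Big)\lsim4^{-L}\sim(kh)^2.
\]
Hence $\mu\lsim1$ and $\nu_0\delta^2\lsim1$. Also $\sum\nu_\ell N_\ell\lsim N\sum2^{-\theta_\ell}\lsim N$.

In both cases the claims follow from parts (a) and (b) of Theorem~\ref{thm:main} and Proposition~\ref{prop:cost}.
\end{proof}

For $h\sim k^{-3/2}$, the data term in \eqref{eq:tol} satisfies
\[
(kh)^{-1}\|\f\|_\Ki\lsim k^{-1/2}\|f_1\|+\|f_2\|_{L^2(\Gamma)}.
\]
The error in the energy norm is then controlled by the solution and the $L^2$ norms of the data, with no factor growing in $k$. In general $\|\f\|_\Ki\lsim\|\bu\|_\K$, so the data term can be removed by $O(1+L)$ further steps. Corollary~\ref{cor:cost} permits trapping media, for which the pollution-free condition requires a finer mesh.

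Quadratic interpolation is needed in case (b). Let $d=2$, $p=1$ and $\rho(kh)^2\sim1$. By Theorem~\ref{thm:main}(c), halving the energy error can take $\gtrsim\mu$ steps. By the Cauchy--Schwarz inequality, the work is then at least of order
\[
\mu\sum_\ell\nu_\ell N_\ell\gtrsim\rho k^2\Big(\sum_\ell\frac{h_\ell^2}{\nu_\ell}\Big)\Big(\sum_\ell\frac{\nu_\ell}{h_\ell^2}\Big)\gtrsim N(L+1)^2.
\]
The choice $\nu_\ell=(L+1)4^{L-\ell}$ gives $\mu\lsim1$ at this cost per step, and it does not require (R).

Finally, suppose that the mesh is not pollution-free but $\A$ is nonsingular. Multiplying all $\nu_\ell$ in Corollary~\ref{cor:cost} by $\gamma_L=\lceil\rho(kh)^2\rceil$ restores $\mu\lsim1$, at a cost of $O(N(1+\rho(kh)^2))$ per step. At a fixed number of points per wavelength this is $O(\rho N)$, which is not linear.

\section{Conclusions}

We have constructed a multigrid cycle for linear finite element discretizations of the impedance problem on convex polygons and polyhedra. It converges without any coarse solve and without any stability assumption on the coarse levels. With linear interpolation, its convergence is governed from above and below by $\rho\sum_\ell(kh_\ell)^2/\nu_\ell$, and at the pollution threshold the smallest cycle index that gives wavenumber-independent contraction is five. On pollution-free meshes the cost is linear in three dimensions, and also in two dimensions with quadratic interpolation under (R).

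The results concern the stationary cycle defined here. They do not cover the multilevel Krylov method with inner GMRES iterations tested in \cite{GRN}, and the lower bounds are not bounds on GMRES iteration counts. We have not optimized the constants or run numerical experiments, so the practical efficiency of the cycle remains to be assessed.

\begin{thebibliography}{99}\small
\bibitem{ABDG} C. Amrouche, C. Bernardi, M. Dauge and V. Girault, \emph{Vector potentials in three-dimensional non-smooth domains}, Math. Methods Appl. Sci., 21 (1998).
\bibitem{ABHS} D. Appel\"o, J. W. Banks, W. D. Henshaw and D. W. Schwendeman, \emph{An optimal $O(N)$ Helmholtz solver for complex geometry using WaveHoltz and overset grids}, arXiv:2504.03074.
\bibitem{Bank} R. E. Bank, \emph{A comparison of two multilevel iterative methods for nonsymmetric and indefinite elliptic finite element equations}, SIAM J. Numer. Anal., 18 (1981).
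\bibitem{BJY} A. Belovs, S. Jeffery and D. Yolcu, \emph{Taming quantum time complexity}, Quantum, 8 (2024).
\bibitem{BKP} J. H. Bramble, D. Y. Kwak and J. E. Pasciak, \emph{Uniform convergence of multigrid V-cycle iterations for indefinite and nonsymmetric problems}, SIAM J. Numer. Anal., 31 (1994).
\bibitem{BLP} J. H. Bramble, Z. Leyk and J. E. Pasciak, \emph{Iterative schemes for nonsymmetric and indefinite elliptic boundary value problems}, Math. Comp., 60 (1993).
\bibitem{BPX} J. H. Bramble, J. E. Pasciak and J. Xu, \emph{Parallel multilevel preconditioners}, Math. Comp., 55 (1990).
\bibitem{CDV} J. Chen, V. Dwarka and C. Vuik, \emph{Matrix-free parallel scalable multilevel deflation preconditioning for heterogeneous time-harmonic wave problems}, arXiv:2412.04980.
\bibitem{CG} P.-H. Cocquet and M. J. Gander, \emph{How large a shift is needed in the shifted Helmholtz preconditioner for its effective inversion by multigrid?}, SIAM J. Sci. Comput., 39 (2017).
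\bibitem{CRV} S. Cools, B. Reps and W. Vanroose, \emph{A new level-dependent coarse grid correction scheme for indefinite Helmholtz problems}, arXiv:1211.4752.
\bibitem{CHK} C. J. Cotter, J. Hope-Collins and K. Knook, \emph{Shifted HSS solvers for the indefinite Helmholtz equation}, arXiv:2506.18694.
\bibitem{Dauge} M. Dauge, \emph{Elliptic Boundary Value Problems on Corner Domains}, Lecture Notes in Math. 1341, Springer, 1988.
\bibitem{DV} V. Dwarka and C. Vuik, \emph{Scalable convergence using two-level deflation preconditioning for the Helmholtz equation}, SIAM J. Sci. Comput., 42 (2020).
\bibitem{EN} Y. A. Erlangga and R. Nabben, \emph{On a multilevel Krylov method for the Helmholtz equation preconditioned by shifted Laplacian}, Electron. Trans. Numer. Anal., 31 (2008).
\bibitem{EOV} Y. A. Erlangga, C. W. Oosterlee and C. Vuik, \emph{A novel multigrid based preconditioner for heterogeneous Helmholtz problems}, SIAM J. Sci. Comput., 27 (2006).
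\bibitem{GST} J. Galkowski, E. A. Spence and P.-H. Tournier, \emph{Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation}, arXiv:2610.11774.
\bibitem{GGS} M. J. Gander, I. G. Graham and E. A. Spence, \emph{Applying GMRES to the Helmholtz equation with shifted Laplacian preconditioning: what is the largest shift for which wavenumber-independent convergence is guaranteed?}, Numer. Math., 131 (2015).
\bibitem{GRN} L. Garc\'ia Ramos and R. Nabben, \emph{A two-level shifted Laplace preconditioner for Helmholtz problems: Field-of-values analysis and wavenumber-independent convergence}, arXiv:2006.08750.
\bibitem{GR} V. Girault and P.-A. Raviart, \emph{Finite Element Methods for Navier--Stokes Equations}, Springer, 1986.
\bibitem{Het} U. Hetmaniuk, \emph{Stability estimates for a class of Helmholtz problems}, Commun. Math. Sci., 5 (2007).
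\bibitem{Kor} G. M. Korpelevich, \emph{The extragradient method for finding saddle points and other problems}, Ekonom. i Mat. Metody, 12 (1976).
\bibitem{LO} G. Lan and Y. Ouyang, \emph{Mirror-prox sliding methods for solving a class of monotone variational inequalities}, arXiv:2111.00996.
\bibitem{Logg} A. Logg, \emph{Multi-adaptive Galerkin methods for ODEs I}, SIAM J. Sci. Comput., 24 (2003).
\bibitem{Mel} J. M. Melenk, \emph{On Generalized Finite Element Methods}, PhD thesis, University of Maryland, 1995.
\bibitem{Osw} P. Oswald, \emph{Multilevel Finite Element Approximation}, Teubner, 1994.
\bibitem{Wu} H. Wu, \emph{Pre-asymptotic error analysis of CIP-FEM and FEM for the Helmholtz equation with high wave number. Part I: linear version}, IMA J. Numer. Anal., 34 (2014).
\bibitem{Xu} J. Xu, \emph{Iterative methods by space decomposition and subspace correction}, SIAM Rev., 34 (1992).
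\bibitem{YT} R. Yovel and E. Treister, \emph{Scalable multigrid solver for the Helmholtz equation: real-shifted coarse grid correction}, arXiv:2604.19501.
\bibitem{ZJ} J. Zhang and P. Jaillet, \emph{Multi-timescale primal dual hybrid gradient with application to distributed optimization}, arXiv:2506.15387.
\end{thebibliography}

\end{document}
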